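\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand\CC{\mathbb{C}}
\newcommand\DD{\mathbb{D}}
\newcommand\TT{\mathbb{T}}
\newcommand\A{\mathcal{A}}
\newcommand\bG{\mathbf{G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Des}{Des}

\title{AMPD Matrices with Arbitrary Supports\\ and the Order of Their Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recurrence for orthogonal rational functions on the unit circle leads to matrices $AM+D$, with $A$, $D$ diagonal and $M$ a product of factors acting on the coordinate pairs $\{k,k+1\}$. Bultheel, Cruz-Barroso and Lasarow proved that the determinants of such a matrix and of its truncation are the same for all orders of the factors. Here each factor acts on an arbitrary prescribed set of coordinates. We characterize the pairs of orders that give the same determinant for every choice of the factors, both for given invertible $A$, $D$ and for all $A$, $D$ at once. In the second sense, all orders are equivalent exactly when the incidence graph of the sets is a forest. For unitary factors we obtain similar criteria for the eigenvalues and the diagonal spectral measures of the matrix M\"obius transform of $M$. For locally finite infinite products of unitary factors without infinite monotone chains, and with poles bounded away from the circle, the last criterion implies unitary equivalence.
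\end{abstract}

\noindent\emph{Mathematics Subject Classification:} 15A15; 15A18; 15A23; 42C05; 47B15

\section{Introduction}

Orthogonal rational functions (ORF) on the unit circle give structured matrix representations of multiplication by $z$. The building blocks are unitary factors $G_k$ that act only on the coordinates $k$ and $k+1$. Vel\'azquez \cite{Vel} obtained representations that are matrix M\"obius transforms of the Hessenberg product and of the CMV product of these factors. Products in an arbitrary order were treated by Cruz-Barroso and Delvaux \cite{CD} for Laurent polynomials, and by Bultheel, Cruz-Barroso and Lasarow \cite{BCL} for ORF with poles on both sides of the circle.

The authors of \cite{BCL} were led in this way to AMPD matrices. These have the form $AM+D$, where $A$ and $D$ are diagonal and $M$ is a product of factors $G_k$ as above, no longer assumed unitary. Their main theorem on these matrices \cite[Theorem~11.3]{BCL} says that reordering the factors does not change the determinant of $AM+D$ with its last row and column removed. The same then holds for the full determinant. For the M\"obius transforms that come from ORF, they prove that the moduli of the entries of the eigenvectors are also unchanged \cite[Theorem~11.6]{BCL}. That proof uses the ORF, and they remark that one by linear algebra alone appears hard to find.

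Related results exist in several areas. Products of blocks arranged in a chain, with neighbours sharing one coordinate, are the (generalized) complementary basic matrices of Fiedler and Hall \cite{Fie,FH}, who studied quantities that do not depend on the order. For $A=I$ and $D=0$ the usual tool is the cyclic shift of a product. It shows that the Jordan structure at nonzero eigenvalues is independent of the order when the graph of noncommuting pairs is a forest \cite{DLNN}. It also underlies the conjugacy classification of Coxeter elements \cite{EE,Shi}, where the invariant is the number of descents around each cycle \cite{Pre}. A cyclic shift does not preserve general $A$ and $D$, however. For two given matrices, equality of all principal minors was studied by Loewy \cite{Loe} and characterized through rank one cuts by Chatterjee, Ghosh, Gurjar and Raj \cite{CGGR}.

Our aim is to determine the exact range of the order independence found in \cite{BCL}. We let $G_k$ act on an arbitrary set $S_k$ of coordinates, so the factors may have any size and overlap in any way. We then ask when two orders give the same $\det(AM+D)$ for every choice of the factors. Theorem~\ref{main} gives a necessary and sufficient condition for each given pair of invertible $A$, $D$, and another one for all $A$, $D$ and all truncations at once. Both are read off from the cycles of the incidence graph of the sets $S_k$. In \cite{BCL} this graph is a path, and the conditions are empty. They are also empty for every forest, even when no two factors commute.

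For unitary factors we characterize in the same sense the orders that give the same eigenvalues of the M\"obius transform, for any prescribed poles, and those that give the same diagonal spectral measures. This includes a proof of \cite[Theorem~11.6]{BCL} by linear algebra. We then pass to infinite products, under finiteness assumptions that make the product unitary and with poles bounded away from the circle. On a half-line the operators are known to represent multiplication by $z$ in one scalar $L^2$ space \cite{BCL,CD}. On a general graph there need not be a cyclic vector, and the spectral multiplicities have to be compared. We prove that the condition for equal principal minors still gives unitary equivalence.

Section~\ref{secnot} fixes the notation and states the conditions. In Section~\ref{seclin} the product is replaced by a larger matrix that is linear in the factors, and Section~\ref{secex} describes two operations that preserve its determinant. The main theorem follows in Section~\ref{secmain}. Rank and Jordan structure are treated in Section~\ref{secrank}, the unitary case in Section~\ref{secuni}, and infinite products in Section~\ref{secinf}.

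\section{Basic definitions and notation}\label{secnot}

We write $\DD$ for the open unit disk and $\TT$ for the unit circle. The principal submatrix of $M$ on an index set $\Lambda$ is $M[\Lambda]$.

Let $V$ be a set of \emph{coordinates} and $K$ a set that labels the \emph{factors}. Both are finite until Section~\ref{secinf}. Each $k\in K$ has a nonempty \emph{support} $S_k\subset V$, and we put $K_i=\{k\colon i\in S_k\}$. We assume $K_i\ne\varnothing$, because a coordinate outside all supports only splits off a $1\times1$ block. The $V\times V$ matrix $G_k$ agrees with the identity outside $S_k\times S_k$. Its \emph{core} $G_k[S_k]$ is an arbitrary complex matrix.

An \emph{order} $\pi$ is a total order $<_\pi$ on $K$, and $M_\pi$ is the product of all $G_k$, written from left to right in increasing order. We study $AM_\pi+D$ with $A=\diag(a_i)$ and $D=\diag(d_i)$. If $D$ is invertible, then
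\begin{equation}\label{eqX}
AM_\pi+D=D(I-XM_\pi),\qquad X=\diag(x_i)=-D^{-1}A.
\end{equation}

The \emph{incidence graph} $\Gamma$ is the bipartite graph on the disjoint union of $V$ and $K$ with edge set $E=\{(i,k)\colon i\in S_k\}$. A cycle of $\Gamma$ is written
\[
c=(k_1,i_1,k_2,i_2,\ldots,k_r,i_r),\qquad r\ge2,\qquad i_j\in S_{k_j}\cap S_{k_{j+1}},
\]
with distinct vertices and with subscripts modulo $r$. Its \emph{descent set} is
\[
\Des_\pi(c)=\{i_j\colon k_{j+1}<_\pi k_j\}.
\]
This is a nonempty proper subset of $\{i_1,\ldots,i_r\}$. Every such subset occurs for some $\pi$, since an acyclic relation extends to a total order.

Distinct $k,l\in K_i$ are \emph{linked at $i$} if they are joined by a path in $\Gamma$ that avoids $i$. Equivalently, some cycle begins with $k,i,l$.

Let $s_i^\pi$ be the cyclic permutation of $K_i$ that sends each element to the next one for $<_\pi$, and the last one to the first. For distinct $k,l\in K_i$, the \emph{interval} $(k,l)_i^\pi$ is the set of elements met strictly after $k$ and before $l$ when $s_i^\pi$ is iterated. A square bracket includes the endpoint. We use the same notation for any cyclic permutation of $K_i$. Observe that
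\begin{equation}\label{eqlast}
[k,l)_i^\pi\ \text{contains the $\pi$-last element of $K_i$}\quad\Longleftrightarrow\quad l<_\pi k.
\end{equation}

The following conditions on two orders $\pi$, $\sigma$ will be used throughout. Only the second one involves $X$.
\begin{itemize}
\item[(B)] $(k,l)_i^\pi=(k,l)_i^\sigma$ whenever $k$ and $l$ are linked at $i$.
\item[(W)] $\prod_{i\in\Des_\pi(c)}x_i=\prod_{i\in\Des_\sigma(c)}x_i$ for every cycle $c$.
\item[(O)] Two factors that are linked at some coordinate have the same relative order in $\pi$ and $\sigma$.
\end{itemize}
Condition (O) says that $\Des_\pi(c)=\Des_\sigma(c)$ for all $c$, so it implies (W) for all $X$. In (B) the intervals are compared as sets, and their internal order may differ.

Finally, a polynomial identity in the entries of the cores holds for all cores as soon as it holds for all unitary cores. Indeed, substituting $\exp Z_k$ for the cores gives an identity between entire functions. It holds for skew-Hermitian $Z_k$, and therefore for all $Z_k$.

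\section{Linearization and test factors}\label{seclin}

We attach an unknown to each edge of $\Gamma$, as in the bond scattering description of quantum graphs \cite{KS}. Define matrices on $\CC^E$ by
\[
(\bG u)_{i,k}=\sum_{j\in S_k}(G_k)_{ij}u_{j,k},\qquad (\Sigma_\pi u)_{i,k}=u_{i,s_i^\pi(k)}.
\]
Thus $\bG$ is the direct sum of the cores and does not depend on $\pi$. Call $(i,k)$ a \emph{last edge} if $k$ is the $\pi$-last element of $K_i$. Let $\Omega_\pi$ be diagonal, with entry $x_i$ at the last edge of $i$ and entry $1$ at the other edges.

\begin{Lemma}\label{lin}
If the last edges are listed first and identified with $V$, then
\[
I-\Omega_\pi\Sigma_\pi\bG=U_1\diag(I-XM_\pi,I)\,U_2,
\]
where $U_1$, $U_2$ have determinant $1$ and are polynomial in $X$ and the cores.
\end{Lemma}

\begin{proof}
Put $L=I-\Omega_\pi\Sigma_\pi\bG$ and let $E'$ be the set of edges that are not last. For $(i,k)\in E'$ and $l=s_i^\pi(k)$ we have $l>_\pi k$ and
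\[
(Lu)_{i,k}=u_{i,k}-\sum_{j\in S_l}(G_l)_{ij}u_{j,l}.
\]
So $L[E']$ is triangular with unit diagonal when edges are sorted by their factor. By block elimination it suffices to identify its Schur complement.

Prescribe $u=v\in\CC^V$ on the last edges and solve $Lu=0$ on $E'$. Downward induction on $k$ gives
\[
u_{i,k}=\Bigl(\Bigl(\prod_{p>_\pi k}G_p\Bigr)v\Bigr)_i,
\]
with the product in increasing order, because factors outside $K_i$ do not change the $i$th component of a vector. If $l$ is the first element of $K_i$, it follows that $(\bG u)_{i,l}=(M_\pi v)_i$. Hence the component of $Lu$ at the last edge of $i$ is $v_i-x_i(M_\pi v)_i$.
\end{proof}

For a cycle $c=(k_1,i_1,\ldots,k_r,i_r)$ we define \emph{test cores}, depending on parameters $t_0$ and $t_{j,p}$. The core of $G_{k_j}$ has in position $(i_{j-1},i_j)$ the entry $t_0$ if $j=1$, and the entry $1$ otherwise. For $p\in K_{i_j}\setminus\{k_j,k_{j+1}\}$, the core of $G_p$ has the entry $t_{j,p}$ in position $(i_j,i_j)$. All other entries of all cores are zero.

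\begin{Lemma}\label{test}
For the test cores of $c$ we have $\det(I-XM_\pi)=1-t_0w_\pi(c)$, where
\[
w_\pi(c)=\prod_{i\in\Des_\pi(c)}x_i\ \prod_{j=1}^r\ \prod_{p\in(k_j,k_{j+1})_{i_j}^\pi}t_{j,p}.
\]
If $X$ is invertible, then {\rm(B)} and {\rm(W)} hold if and only if $w_\pi(c)=w_\sigma(c)$ for all $c$ and all values of the $t_{j,p}$.
\end{Lemma}

\begin{proof}
Consider the directed graph of the matrix $\Omega_\pi\Sigma_\pi\bG$. No arc leaves $(i,k)$ if $i$ is not on $c$. For $k\in K_{i_j}$ let $p=s_{i_j}^\pi(k)$. If $p=k_j$, no arc leaves $(i_j,k)$. If $p=k_{j+1}$, the only arc goes to $(i_{j+1},k_{j+1})$. Otherwise the only arc goes to $(i_j,p)$.

There is therefore exactly one directed cycle. It visits $(i_j,p)$ for $p\in[k_j,k_{j+1})_{i_j}^\pi$ and $j=1,\ldots,r$. By \eqref{eqlast}, the product of the entries along it is $t_0w_\pi(c)$. Lemma~\ref{lin} now gives the determinant. The last assertion follows by comparing monomials, since every linked pair occurs on a cycle.
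\end{proof}

\section{Exchanges and scalings}\label{secex}

For any family $s=(s_i)$ of cyclic permutations of the sets $K_i$, define $\Sigma_s$ in the same way as $\Sigma_\pi$. We write $s_i$ as a word that is read cyclically. A subset or subword of $K_i$ is \emph{saturated} if no element of it is linked at $i$ to an element outside it. Unions and complements of saturated sets are saturated.

The next lemma rests on the fact that scalar transfer functions connected in series commute. For unitary operators, this is the principle behind the Khrushchev factorization in \cite[Theorem~2.5]{CGVWW}.

\begin{Lemma}\label{exch}
Suppose that $s_i$ is the word $J_1J_2J_3$, where each $J_a$ is nonempty and saturated. Let $s'$ be obtained from $s$ by replacing this word with $J_1J_3J_2$. Then $\det(I-\Sigma_s\bG)=\det(I-\Sigma_{s'}\bG)$.
\end{Lemma}

\begin{proof}
No component of $\Gamma-i$ meets two of the $J_a$. Distribute the components into three groups so that group $a$ contains $J_a$. Let $E_a$ consist of the edges whose factor lies in group $a$. Let $f_a$ and $l_a$ be the edges joining $i$ to the first and last letters of $J_a$. Both $\Sigma_s$ and $\Sigma_{s'}$ have the form
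\[
\Sigma=\Sigma_0+\sum_{a=1}^3e_{l_a}e_{f_{\kappa(a)}}^T,
\]
where $\kappa$ is a $3$-cycle. The matrix $\Sigma_0$ is the same in both cases and, like $\bG$, it is block diagonal with respect to $E_1,E_2,E_3$.

For small cores $T=I-\Sigma_0\bG$ is invertible, and
\[
\det(I-\Sigma\bG)=\det T\,\det(I_3-Q),\qquad Q_{ab}=e_{f_{\kappa(a)}}^T\bG T^{-1}e_{l_b}.
\]
The entry $Q_{ab}$ vanishes unless $b=\kappa(a)$, and then it equals $\varphi_b=e_{f_b}^T\bG T^{-1}e_{l_b}$. So both determinants equal $(1-\varphi_1\varphi_2\varphi_3)\det T$. Being polynomials, they agree for all cores.
\end{proof}

We call this operation an \emph{exchange}. Exchanges account for all the freedom that (B) leaves in the cyclic orders.

\begin{Lemma}\label{sort}
If {\rm(B)} holds, then $\det(I-\Sigma_\pi\bG)=\det(I-\Sigma_\sigma\bG)$ for all cores.
\end{Lemma}

\begin{proof}
Fix $i$. Call two cyclic permutations of $K_i$ \emph{compatible} if they have the same interval $(p,q)$ for all $p$, $q$ linked at $i$. An exchange produces a compatible permutation. Indeed, linked $p$, $q$ lie in the same $J_a$, one of $(p,q)$ and $(q,p)$ is a subword of $J_a$, and the other is its complement in $K_i\setminus\{p,q\}$. By Lemma~\ref{exch}, applied at one coordinate after another, it suffices to connect any two distinct compatible permutations $\rho$, $\rho'$ by exchanges.

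We first show that
\begin{equation}\label{eqsat}
\text{if $l=\rho'(k)$, then the $\rho$-interval $(k,l)$ is saturated.}
\end{equation}
Let $p$, $q$ be linked. For $\rho'$ we have $k\in[p,q)$ if and only if $l\in(p,q]$. By compatibility this also holds for $\rho$. If the $\rho$-interval $(k,l)$ contained $p$ but not $q$, we would have $l\in(p,q]$ and $k\notin[p,q)$ for $\rho$. This proves \eqref{eqsat}.

Write $\rho$ and $\rho'$ as words $u$ and $u'$ with the same first letter. Let $P$ be their longest common prefix, $k$ its last letter, and $l=\rho'(k)$. Then $u=PJl\cdots$, where $J$ is nonempty, and saturated by \eqref{eqsat}. Let $q$ be the first letter of $u'$ that belongs to $J$, and let $p$ be its predecessor in $u'$. Since $u'=Pl\cdots$, the letter $p$ is in neither $P$ nor $J$. Thus
\[
u=PJJ'Q,
\]
where $J'$ starts with $l$ and ends with $p$, and $Q$ may be empty. By \eqref{eqsat} the $\rho$-interval $(p,q)$ is saturated. Its union with $J$ is the complement of $J'$. Hence $J'$ is saturated, and so is $QP$. An exchange turns $u$ into $PJ'JQ$, which has a longer common prefix with $u'$. After finitely many steps we reach $u'$.
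\end{proof}

It remains to move the weights $x_i$. We use the classical spanning tree construction of a diagonal similarity from cycle products (see, e.g., \cite{ES}).

\begin{Lemma}\label{scale}
Let $X$ be invertible and assume {\rm(B)} and {\rm(W)}. Then
\[
\Omega_\pi\Sigma_\sigma=H\Omega_\sigma\Sigma_\sigma H^{-1},
\]
where $H$ is diagonal and its entry $h_k$ at $(i,k)$ depends only on $k$. In particular $H$ commutes with $\bG$. The $h_k$ are Laurent monomials in the $x_i$, with exponents independent of $X$.
\end{Lemma}

\begin{proof}
Let $\theta_{i,k}$ be the diagonal entries of $\Omega_\pi\Omega_\sigma^{-1}$. Since $\prod_{k\in K_i}\theta_{i,k}=x_i/x_i=1$, there are integer powers $g_{i,k}$ of $x_i$ such that $\theta_{i,k}=g_{i,k}/g_{i,s_i^\sigma(k)}$. For every cycle $c$, we get from (B), \eqref{eqlast} and (W)
\[
\prod_{j=1}^r\frac{g_{i_j,k_j}}{g_{i_j,k_{j+1}}}
=\prod_{j=1}^r\ \prod_{p\in[k_j,k_{j+1})^\sigma_{i_j}}\theta_{i_j,p}
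=\frac{\prod_{i\in\Des_\pi(c)}x_i}{\prod_{i\in\Des_\sigma(c)}x_i}=1.
\]
Choose a rooted spanning tree in each component of $\Gamma$. Starting with the value $1$ at each root, define $f_i$ and $h_k$ so that $g_{i,k}=f_ih_k$ on the tree edges. Each remaining edge closes a cycle, and the displayed identity gives $g_{i,k}=f_ih_k$ on that edge too. Therefore $\theta_{i,k}=h_k/h_{s_i^\sigma(k)}$, which is the assertion.
\end{proof}

\section{Determinants and principal minors}\label{secmain}

We can now prove the main theorem.

\begin{Theorem}\label{main}
Let the supports be arbitrary and let $\pi$, $\sigma$ be two orders.
\begin{enumerate}
\item[\rm(1)] Fix invertible diagonal matrices $A$, $D$ and put $X=-D^{-1}A$. Then
\[
\det(AM_\pi+D)=\det(AM_\sigma+D)\quad\text{for all cores}
\]
if and only if {\rm(B)} and {\rm(W)} hold.
\item[\rm(2)] The following statements are equivalent.
\begin{enumerate}
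\item[\rm(a)] $\det(AM_\pi+D)=\det(AM_\sigma+D)$ for all cores and all diagonal $A$, $D$.
\item[\rm(b)] $\det((AM_\pi+D)[\Lambda])=\det((AM_\sigma+D)[\Lambda])$ for all cores, all diagonal $A$, $D$ and all $\Lambda\subset V$.
\item[\rm(c)] $M_\pi$ and $M_\sigma$ have the same corresponding principal minors, for all cores.
\item[\rm(d)] Conditions {\rm(B)} and {\rm(O)} hold.
\end{enumerate}
\end{enumerate}
In both parts, ``all cores'' may be replaced by ``all unitary cores''.
\end{Theorem}

\begin{proof}
(1) Necessity follows from \eqref{eqX} and Lemma~\ref{test}. Conversely, assume (B) and (W). The matrix $\bG\Omega_\pi$ is again a direct sum of cores, so Lemma~\ref{sort} applies to it. Together with Lemmas~\ref{lin} and~\ref{scale}, this gives
\begin{align*}
\det(I-XM_\pi)&=\det(I-\Sigma_\pi\bG\Omega_\pi)=\det(I-\Sigma_\sigma\bG\Omega_\pi)\\
&=\det(I-\Omega_\pi\Sigma_\sigma\bG)=\det(I-\Omega_\sigma\Sigma_\sigma\bG)=\det(I-XM_\sigma).
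\end{align*}

(2) By part (1), (d) implies (a) for invertible $A$, $D$, and then for all $A$, $D$ by continuity. If (a) holds, apply part (1) with the $x_i$ equal to distinct primes. This gives (B) and the equality of all descent sets, which is (d).

To get (b) from (a), take $a_i=0$ and $d_i=1$ outside $\Lambda$. To get (c) from (b), take $A=I$ and $D=0$. Finally, (c) implies (a) because
\begin{equation}\label{eqexp}
\det(AM+D)=\sum_{\Lambda\subset V}\det M[\Lambda]\prod_{i\in\Lambda}a_i\prod_{i\notin\Lambda}d_i.
\end{equation}
The assertion about unitary cores follows from the last paragraph of Section~\ref{secnot}.
\end{proof}

\begin{Corollary}\label{forest}
\begin{enumerate}
\item[\rm(1)] The determinants of $AM_\pi+D$ and of its principal submatrices are independent of $\pi$, for all cores and all diagonal $A$, $D$, if and only if $\Gamma$ is a forest.
\item[\rm(2)] For given invertible $A$, $D$, the determinant of $AM_\pi+D$ is independent of $\pi$ for all cores if and only if every cycle $(k_1,i_1,\ldots,k_r,i_r)$ has these properties: each $i_j$ lies in exactly two supports; $x_{i_1}=x_{i_2}$ if $r=2$; and $x_{i_1}=\cdots=x_{i_r}=1$ if $r\ge3$.
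\end{enumerate}
\end{Corollary}

\begin{proof}
In a forest there are no linked pairs. If there is a linked pair, an order and its reverse violate (O). This proves (1).

Condition (B) holds for all pairs of orders exactly when no coordinate on a cycle lies in a third support, since a third factor can be put inside or outside the interval. Condition (W) holds for all pairs exactly when, on each cycle, $\prod_{i\in\Lambda}x_i$ is the same for all nonempty proper subsets $\Lambda$ of its coordinates. For $r=2$ this means $x_{i_1}=x_{i_2}$. For $r\ge3$, comparing sets of one and two elements shows that it means $x_{i_j}=1$ for all $j$.
\end{proof}

For $S_k=\{k,k+1\}$ the graph $\Gamma$ is a path, and part (1) contains \cite[Theorem~11.3 and Corollary~11.4]{BCL}. Since $A$ and $D$ may depend on an eigenvalue parameter, it also contains the statement on pencils in \cite[Theorem~11.5]{BCL}.

\begin{Example}
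Let $S_k=\{0,k\}$ for $k=1,\ldots,m$. For general cores no two factors commute, and cyclic shifts divide the $m!$ orders into $(m-1)!$ classes. Yet $\Gamma$ is a tree, so all $m!$ products have the same principal minors.
\end{Example}

\begin{Example}
Partition $V$ into blocks $V_0,\ldots,V_m$ and let $S_k=V_{k-1}\cup V_k$, as for block Hessenberg and block CMV matrices. Every cycle has $r=2$, with both coordinates in one block. If $A$ and $D$ are scalar on each block, then $\det(AM_\pi+D)$ is independent of $\pi$, by Corollary~\ref{forest}(2) and continuity. For general diagonal $A$, $D$ this fails as soon as one of $V_1,\ldots,V_{m-1}$ has two elements.
\end{Example}

\begin{Example}
Let $S_1=S_2=\{1,2\}$, $S_3=\{1,3\}$ and $S_4=\{1,4\}$. Only the factors $1$ and $2$ are linked. For invertible $A$, $D$, the $24$ orders give eight different polynomials in the cores if $x_1\ne x_2$, and four if $x_1=x_2$. For instance, $G_1G_3G_4G_2$ and $G_1G_4G_3G_2$ always have the same principal minors, while $G_1G_2G_3G_4$ in general has different eigenvalues. So the position of a factor can matter even when it lies on no cycle.
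\end{Example}

\begin{Remark}\label{special}
The proof of Lemma~\ref{scale} uses (W) only on the fundamental cycles of a spanning forest, so there is no need to list all cycles. When the conditions fail, the two determinants are different polynomials and hence differ for almost all cores. Special cores may satisfy additional identities. For example, if all cores are symmetric, then reversing the order transposes the product.
\end{Remark}

\section{Rank and Jordan structure}\label{secrank}

Exchanges preserve the determinant, but they need not preserve the rank. For the rank, (B) has to be replaced by the stronger condition
\begin{itemize}
\item[(C)] $s_i^\pi=s_i^\sigma$ for every $i\in V$.
\end{itemize}

\begin{Theorem}\label{rank}
Assume that every support has at least two elements, and fix invertible diagonal $A$, $D$. Then $\rank(AM_\pi+D)=\rank(AM_\sigma+D)$ for all cores if and only if {\rm(C)} and {\rm(W)} hold.
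\end{Theorem}

\begin{proof}
Under (C) we have $\Sigma_\pi=\Sigma_\sigma$. With (W), Lemma~\ref{scale} gives
\begin{equation}\label{eqsim}
I-\Omega_\pi\Sigma_\pi\bG=H(I-\Omega_\sigma\Sigma_\sigma\bG)H^{-1},
\end{equation}
and the ranks agree by Lemma~\ref{lin}.

Conversely, suppose that the ranks always agree. Then $1-t_0w_\pi(c)$ and $1-t_0w_\sigma(c)$ have the same zeros, so (B) and (W) hold by Lemma~\ref{test}. Suppose that (C) fails at $i$. Then some $k,l,p\in K_i$ have cyclic order $klp$ for $\pi$ and $kpl$ for $\sigma$. By (B), no two of them are linked at $i$, so their supports pairwise meet only in $i$.

Choose $a\in S_k\setminus\{i\}$ and $b\in S_l\setminus\{i\}$. Let all cores vanish in the rows and columns outside $\{i,a,b\}$. On these three coordinates, let
\[
G_k[\{i,a\}]=\begin{bmatrix}0&1\\0&1/x_a\end{bmatrix},\qquad
G_l[\{i,b\}]=\begin{bmatrix}0&1\\1&1/x_b\end{bmatrix},\qquad (G_p)_{ii}=0,
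\]
and let the other factors act as the identity. The products vanish on the remaining coordinates. We can therefore compute the nullity by applying Lemma~\ref{lin} to three factors with supports $\{i,a\}$, $\{i,b\}$ and $\{i\}$.

Consider $u=\Omega\Sigma y$ with $y=\bG u$. Here $y_{i,k}=u_{a,k}$, $y_{i,l}=u_{b,l}$ and $y_{i,p}=0$. The three equations at $i$ express $u_{i,k}$, $u_{i,l}$, $u_{i,p}$ in terms of $u_{a,k}$ and $u_{b,l}$. The equation at $a$ is an identity. The equation at $b$ says $u_{i,l}=0$, that is, $y_{i,s_i(l)}=0$. For $\pi$ this is no restriction, while for $\sigma$ it forces $u_{a,k}=0$. The nullities are $2$ and $1$, a contradiction.
\end{proof}

The following consequence applies in particular to any two orders in the setting of \cite{BCL}.

\begin{Corollary}
Assume {\rm(C)} and {\rm(O)}, and let $A$ be invertible. Then $AM_\pi+D$ and $AM_\sigma+D$ have the same Jordan blocks at every eigenvalue that is not a diagonal entry of $D$.
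\end{Corollary}

\begin{proof}
Near such an eigenvalue, $X(\lambda)=-(D-\lambda I)^{-1}A$ is holomorphic and invertible, and it satisfies (W). So \eqref{eqsim}, which needs no assumption on the size of the supports, holds with $H$ holomorphic and invertible. By \eqref{eqX} and Lemma~\ref{lin}, the functions $\diag(AM_\pi+D-\lambda I,I)$ and $\diag(AM_\sigma+D-\lambda I,I)$ have the same local Smith form. Its positive exponents are the sizes of the Jordan blocks.
\end{proof}

The exception is needed even for a path. In terms of matrix units, let $G_1=E_{12}+E_{33}$, $G_2=E_{11}+E_{23}$, $A=I$ and $D=0$. Then $G_1G_2=E_{13}$ and $G_2G_1=E_{12}+E_{23}$.

\section{Unitary M\"obius transforms}\label{secuni}

Now let the cores be unitary. Fix $\A=\diag(\alpha_i)$ with all $\alpha_i\in\DD$ and put
\begin{equation}\label{eqR}
R_\pi=\eta^{-1}(\A+M_\pi)(I+\A^*M_\pi)^{-1}\eta,\qquad \eta=(I-\A^*\A)^{1/2}.
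\end{equation}
This matrix is unitary \cite[Section~3]{Vel}. In the ORF setting, the $\alpha_i$ are the poles or their reflections in $\TT$. For $z\in\DD$ set
\[
X(z)=\diag\Bigl(\frac{z-\overline{\alpha}_i}{1-\alpha_iz}\Bigr),\qquad
Y_\pi(z)=M_\pi(I-X(z)M_\pi)^{-1},\qquad \Theta(z)=\eta(I-z\A)^{-1}.
\]
Since $I+\A^*M-z(\A+M)=(I-z\A)(I-X(z)M)$ and $X(z)-X(0)=z\eta\Theta(z)$, we have
\begin{gather}
I-zR_\pi=\eta^{-1}(I-z\A)(I-X(z)M_\pi)(I-X(0)M_\pi)^{-1}\eta,\label{eqfac}\\
(I-zR_\pi)^{-1}=(I-z\A)^{-1}+z\Theta(z)Y_\pi(z)\Theta(z).\label{eqres}
\end{gather}
Moreover, for every matrix $Z$,
\begin{equation}\label{eqZ}
\det(I-(X(z)+Z)M_\pi)=\det(I-X(z)M_\pi)\det(I-ZY_\pi(z)).
\end{equation}

Let $\mu_{ij}^\pi$ be the entries of the projection valued spectral measure of $R_\pi$, so that
\[
\bigl((I-zR_\pi)^{-1}\bigr)_{ij}=\int_\TT\frac{d\mu_{ij}^\pi(\xi)}{1-z\xi}.
\]
A principal block of this resolvent determines the same block of the measure, because the negative moments are the adjoints of the positive ones. The measure $\sum_i\mu_{ii}^\pi$ counts the eigenvalues with multiplicity. If $\xi$ is a simple eigenvalue with unit eigenvector $v$, then $\mu_{ii}^\pi(\{\xi\})=|v_i|^2$.

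\begin{Theorem}\label{uni}
Fix $\A$ and two orders $\pi$, $\sigma$.
\begin{enumerate}
\item[\rm(1)] $R_\pi$ and $R_\sigma$ have the same eigenvalues, with multiplicities, for all unitary cores if and only if {\rm(B)} holds and, for every cycle $c$, the multisets $\{\alpha_i\colon i\in\Des_\pi(c)\}$ and $\{\alpha_i\colon i\in\Des_\sigma(c)\}$ are equal.
\item[\rm(2)] We have $\mu_{ii}^\pi=\mu_{ii}^\sigma$ for all $i$ and all unitary cores if and only if {\rm(B)} and {\rm(O)} hold. In that case $(I-zR_\pi)^{-1}$ and $(I-zR_\sigma)^{-1}$ have the same principal minors for all $z\in\DD$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Write $\Delta_\pi(X)=\det(I-XM_\pi)$.

(1) By \eqref{eqfac}, the eigenvalues agree if and only if
\begin{equation}\label{eqcross}
\Delta_\pi(X(z))\Delta_\sigma(X(0))=\Delta_\sigma(X(z))\Delta_\pi(X(0)),\qquad z\in\DD.
\end{equation}
Equality of the multisets gives (W) for each $X(z)$. With (B), Theorem~\ref{main} and continuity then give \eqref{eqcross}.

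Conversely, if \eqref{eqcross} holds for unitary cores, it holds for all cores. Take the test cores of $c$ with all $t_{j,p}\ne0$, and write $w_\pi(z)$ for $w_\pi(c)$ at $X(z)$. Viewing \eqref{eqcross} as an identity in $t_0$, we find that the multisets $\{w_\pi(z),w_\sigma(0)\}$ and $\{w_\sigma(z),w_\pi(0)\}$ are equal. Now $w_\pi$ is a nonzero multiple of the Blaschke product with zeros $\overline{\alpha}_i$, $i\in\Des_\pi(c)$. It is not constant, so $w_\pi(z)\ne w_\pi(0)$ for all but finitely many $z$. Hence $w_\pi=w_\sigma$. Lemma~\ref{test} gives (B), and comparing zeros gives the equality of the multisets.

(2) Assume (B) and (O). By Theorem~\ref{main} and \eqref{eqZ}, $\det(I-ZY_\pi(z))=\det(I-ZY_\sigma(z))$ for all diagonal $Z$. So $Y_\pi(z)$ and $Y_\sigma(z)$ have the same principal minors. By \eqref{eqres} and the expansion \eqref{eqexp}, so do the resolvents. The minors of size one give $\mu_{ii}^\pi=\mu_{ii}^\sigma$.

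Conversely, fix $z\ne0$ with $X(z)$ invertible. By \eqref{eqres}, $Y_\pi(z)$ and $Y_\sigma(z)$ have the same diagonal. By \eqref{eqZ}, $(Y_\pi)_{ii}=-\partial_i\Delta_\pi/\Delta_\pi$, where $\partial_i=\partial/\partial x_i$. Therefore
\[
\Delta_\sigma\,\partial_i\Delta_\pi=\Delta_\pi\,\partial_i\Delta_\sigma\qquad\text{at }X(z),
\]
first for unitary cores and then for all cores. For the test cores, the coefficient of $t_0$ gives $\partial_iw_\pi(c)=\partial_iw_\sigma(c)$. Now $x_i\partial_iw_\pi(c)$ equals $w_\pi(c)$ if $i\in\Des_\pi(c)$, and is zero otherwise. So the descent sets agree, which is (O). As they are nonempty, also $w_\pi(c)=w_\sigma(c)$, which gives (B).
\end{proof}

If $\Gamma$ is a forest, both conditions are empty. Then the eigenvalues of $R_\pi$, and the moduli of the entries of the unit eigenvector of each simple eigenvalue, do not depend on $\pi$. This contains \cite[Theorem~11.6]{BCL}, where $\Gamma$ is a path and the eigenvalues are simple.

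\begin{Example}
Close the path to a ring by taking $S_k=\{k,k+1\}$ modulo $n$, with $n\ge3$. This is the pattern of periodic CMV matrices. Condition (B) always holds, and there is one cycle up to starting point and direction. If the distinct values among the $\alpha_i$ occur $n_1,\ldots,n_q$ times, then the orders fall into exactly $(n_1+1)\cdots(n_q+1)-2$ classes under the equivalence in part (1). This number is $n-1$ when all $\alpha_i$ are equal and $2^n-2$ when they are distinct. Under the equivalence in part (2) there are always $2^n-2$ classes.
\end{Example}

\section{Infinite products}\label{secinf}

In this section $V$ and $K$ are countable, all $S_k$ and $K_i$ are finite, the cores are unitary, and $\sup_i|\alpha_i|<1$. Conditions (B) and (O) keep their meaning.

For a total order $\pi$ on $K$, write $k\to l$ if $S_k\cap S_l\ne\varnothing$ and $k<_\pi l$. We call $\pi$ \emph{admissible} if there is no infinite chain $k_1\to k_2\to\cdots$ and no infinite chain $\cdots\to k_2\to k_1$. Some assumption of this kind is needed, since the infinite Hessenberg product is not unitary when its parameters are square summable \cite[Section~2]{Vel}. For an admissible order, K\"onig's lemma shows that only finitely many factors can be reached from a given one by following the arrows forward, or by following them backward.

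For finite $F\subset K$, let $M_\pi^F$ be the ordered product of the $G_k$, $k\in F$, acting on $\ell^2(V)$. Let $F_\pi(j)$ be the finite set consisting of $K_j$ and all factors from which a chain leads to $K_j$. When $M_\pi^F$ is applied to $e_j$, the factors act in decreasing order. By induction, those outside $F_\pi(j)$ leave the current vector unchanged. Hence $M_\pi^Fe_j$ is the same for all $F\supset F_\pi(j)$. The same argument with the arrows reversed applies to the adjoints.

Thus $M_\pi^F$ and its adjoint converge strongly as $F$ exhausts $K$, and the limit $M_\pi$ is unitary. Formula \eqref{eqR} defines a unitary operator $R_\pi$ \cite[Section~3]{Vel}, and \eqref{eqres} remains valid. Since $\|X(z)\|<1$, the Neumann series shows that the operators $Y_\pi^F(z)$ formed with $M_\pi^F$ converge strongly to $Y_\pi(z)$.

Call $\Lambda\subset V$ a \emph{window} if $\Lambda=\bigcup_{k\in F_0}S_k$ for a finite set $F_0$ such that $F_0\cup\Lambda$ is connected in $\Gamma$.

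\begin{Lemma}\label{window}
Let $\pi$, $\sigma$ be admissible orders satisfying {\rm(B)} and {\rm(O)}.
\begin{enumerate}
\item[\rm(1)] $(I-zR_\pi)^{-1}$ and $(I-zR_\sigma)^{-1}$ have the same finite principal minors for all $z\in\DD$.
\item[\rm(2)] If $\Lambda$ is a window and the two orders coincide on $K_i$ for each $i\in\Lambda$, then $\mu_{ij}^\pi=\mu_{ij}^\sigma$ for all $i,j\in\Lambda$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Conditions (B) and (O) pass to every finite subfamily $F$, and $M_\pi^F$ is the direct sum of a finite product and an identity operator. So (1) follows from Theorem~\ref{uni} by letting $F$ exhaust $K$.

For (2), take $F\supset F_0$ and adjoin a new factor $G_0$ with support $\Lambda$, placed first in both orders. The enlarged family still satisfies (B) and (O). At $i\in\Lambda$ this holds because the two orders of the factors acting on $i$ coincide. At $i\notin\Lambda$ there are no new linked pairs, because a path through the new factor can be rerouted inside $F_0\cup\Lambda$. Working on the coordinates covered by $F$, Theorem~\ref{main} gives
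\[
\det(I-X(z)G_0M_\pi^F)=\det(I-X(z)G_0M_\sigma^F)
\]
for every core of $G_0$. Except for finitely many $z$, the matrix $Z=X(z)(G_0-I)$ runs through all matrices supported on $\Lambda\times\Lambda$. By \eqref{eqZ}, $\det(I-ZY_\pi^F(z))=\det(I-ZY_\sigma^F(z))$ for all these $Z$. The terms linear in $Z$ give $Y_\pi^F(z)[\Lambda]=Y_\sigma^F(z)[\Lambda]$. Now let $F$ exhaust $K$ and use \eqref{eqres}.
\end{proof}

The new factor creates cycles, so this proof uses the general form of Theorem~\ref{main} even when $\Gamma$ is a tree.

We also need three classical facts.
\begin{enumerate}
\item[(i)] Let $R$ be unitary on $\ell^2(V)$ and put $\nu=\sum_i\epsilon_i\mu_{ii}$, with $\epsilon_i>0$ summable. Then $R$ is determined up to unitary equivalence by the class of $\nu$ and the multiplicity function $n$ \cite[Chapter~7]{BS}. In the direct integral model, the densities $\rho_{ij}=d\mu_{ij}/d\nu$ form the Gram matrix of a total system in almost every fibre. Hence $n(\xi)=\sup_\Lambda\rank\rho(\xi)[\Lambda]$ for $\nu$-a.e.\ $\xi$, the supremum being over finite $\Lambda$.
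\item[(ii)] If $\nu$ is a finite positive measure on $\TT$ and $f\in L^1(\nu)$, then
\[
\lim_{r\uparrow1}\ \int\frac{f(\zeta)\,d\nu(\zeta)}{1-r\overline{\xi}\zeta}\bigg/\int\frac{d\nu(\zeta)}{1-r\overline{\xi}\zeta}=f(\xi)
\]
for almost every $\xi$ with respect to the singular part $\nu_s$ (Poltoratski \cite{Pol}).
\item[(iii)] Two unitary operators whose difference is of trace class have unitarily equivalent absolutely continuous parts (Birman and Krein \cite{BK}).
\end{enumerate}

\begin{Theorem}\label{inf}
Under the assumptions of this section, let $\pi$, $\sigma$ be admissible orders satisfying {\rm(B)} and {\rm(O)}. Then $R_\pi$ and $R_\sigma$ are unitarily equivalent, and $\mu_{ii}^\pi=\mu_{ii}^\sigma$ for all $i$. If $\Gamma$ is a forest, this holds for any two admissible orders.
\end{Theorem}

\begin{proof}
The operators split over the components of $\Gamma$, so assume that $\Gamma$ is connected. The diagonal measures agree by Lemma~\ref{window}(1). We can therefore use the same $\nu$ in (i) for both operators, and it remains to show that $n_\pi=n_\sigma$ almost everywhere.

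\emph{The singular part.} Apply (ii) to each entry of $\rho^\pi[\Lambda]$. For $\nu_s$-a.e.\ $\xi$,
\[
\det\rho^\pi(\xi)[\Lambda]=\lim_{r\uparrow1}\ \det\bigl((I-r\overline{\xi}R_\pi)^{-1}[\Lambda]\bigr)\Bigl(\int\frac{d\nu(\zeta)}{1-r\overline{\xi}\zeta}\Bigr)^{-|\Lambda|}.
\]
By Lemma~\ref{window}(1), the right-hand side is the same for $\sigma$. The rank of a Hermitian matrix is the largest size of a nonzero principal minor, and there are only countably many finite $\Lambda$. Hence $n_\pi=n_\sigma$ holds $\nu_s$-a.e.

\emph{An intermediate order.} Fix a window $\Lambda$. Let $\prec_i$ be the order on $K_i$ induced by $\sigma$ if $i\in\Lambda$, and by $\pi$ otherwise. We claim that the union of these relations is acyclic. If not, take a shortest closed chain
\[
k_1\prec_{i_1}k_2\prec_{i_2}\cdots\prec_{i_{r-1}}k_r\prec_{i_r}k_1.
\]
Its factors are distinct. So are its coordinates: if $i_a=i_b$ with $a\ne b$, and say $k_a\prec_{i_a}k_b$, then $k_a\prec_{i_a}k_{b+1}$ shortens the chain. The chain is thus a cycle of $\Gamma$, and consecutive factors are linked. By (O), $k_j<_\pi k_{j+1}$ for every $j$, which is impossible.

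So there is a total order $\tau$ that induces $\prec_i$ on each $K_i$. The pair $\tau$, $\sigma$ satisfies (B) and (O), since these conditions are checked one coordinate at a time. The arrows of $\tau$ and $\pi$ can differ only between two elements of the finite set $F_1=\bigcup_{i\in\Lambda}K_i$. An infinite chain eventually avoids $F_1$, so $\tau$ is admissible. By Lemma~\ref{window}, $R_\tau$ has the same measure $\nu$, and $\rho^\tau[\Lambda]=\rho^\sigma[\Lambda]$.

\emph{The absolutely continuous part.} Only finitely many factors can be reached from $F_1$ along the arrows of $\pi$. Hence $F_\pi(j)\cap F_1=\varnothing$ for all but finitely many $j$. For those $j$ we have $F_\tau(j)=F_\pi(j)$, with the same arrows, and so $M_\tau e_j=M_\pi e_j$. Thus $M_\tau-M_\pi$ has finite rank, and by \eqref{eqR} so has $R_\tau-R_\pi$. By (iii), $n_\tau=n_\pi$ holds $\nu_{ac}$-a.e. Consequently
\[
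\rank\rho^\sigma(\xi)[\Lambda]=\rank\rho^\tau(\xi)[\Lambda]\le n_\tau(\xi)=n_\pi(\xi)\qquad\text{for $\nu_{ac}$-a.e.\ }\xi.
\]
Since $\Gamma$ is connected, an increasing sequence of windows exhausts $V$. This gives $n_\sigma\le n_\pi$ for $\nu_{ac}$-a.e.\ $\xi$, and the reverse inequality follows by symmetry.
\end{proof}

The theorem covers admissible doubly infinite snake-shaped products and their M\"obius transforms. With $\A=0$ it applies to the products $M_\pi$ themselves, for instance to products of $2\times2$ unitary factors along the edges of any locally finite tree.

\section{Conclusion}

The order independence of AMPD determinants proved in \cite{BCL} comes from the absence of cycles in the incidence graph of the supports. When cycles are present, the determinant, regarded as a polynomial in the cores for given invertible $A$ and $D$, retains exactly two pieces of information about the order. These are the intervals between linked factors and the weighted descents of the cycles. The same method gave criteria for the rank and for the spectral data of the unitary M\"obius transforms. It also gave unitary equivalence for admissible infinite products that satisfy (B) and (O), when the poles stay away from the circle.

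Two questions are left open here. The necessity statements concern all cores, or all unitary cores, and a smaller class such as the symmetric cores of Remark~\ref{special} needs its own classification. We also have not decided whether, for infinite products, the weaker condition of Theorem~\ref{uni}(1) already implies unitary equivalence.

\begin{thebibliography}{99}
\small

\bibitem{BK} Birman M.Sh., Krein M.G., On the theory of wave operators and scattering operators, \emph{Dokl. Akad. Nauk SSSR} \textbf{144} (1962), 475--478.

\bibitem{BS} Birman M.Sh., Solomjak M.Z., Spectral theory of self-adjoint operators in Hilbert space, Reidel, Dordrecht, 1987.

\bibitem{BCL} Bultheel A., Cruz-Barroso R., Lasarow A., Orthogonal rational functions on the unit circle with prescribed poles not on the unit circle, \emph{SIGMA} \textbf{13} (2017), 090, arXiv:1707.09748.

\bibitem{CGVWW} Cedzich C., Gr\"unbaum F.A., Vel\'azquez L., Werner A.H., Werner R.F., A quantum dynamical approach to matrix Khrushchev's formulas, \emph{Comm. Pure Appl. Math.} \textbf{69} (2016), 909--957, arXiv:1405.0985.

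\bibitem{CGGR} Chatterjee A., Ghosh S., Gurjar R., Raj R., Characterizing and testing principal minor equivalence of matrices, arXiv:2410.01961.

\bibitem{CD} Cruz-Barroso R., Delvaux S., Orthogonal Laurent polynomials on the unit circle and snake-shaped matrix factorizations, \emph{J.~Approx. Theory} \textbf{161} (2009), 65--87, arXiv:0712.2738.

\bibitem{DLNN} De Ter\'an F., Lippert R.A., Nakatsukasa Y., Noferini V., Flanders' theorem for many matrices under commutativity assumptions, \emph{Linear Algebra Appl.} \textbf{443} (2014), 120--138.

\bibitem{ES} Engel G.M., Schneider H., Cyclic and diagonal products on a matrix, \emph{Linear Algebra Appl.} \textbf{7} (1973), 301--335.

\bibitem{EE} Eriksson H., Eriksson K., Conjugacy of Coxeter elements, \emph{Electron.~J. Combin.} \textbf{16} (2009), no.~2, R4.

\bibitem{Fie} Fiedler M., Complementary basic matrices, \emph{Linear Algebra Appl.} \textbf{384} (2004), 199--206.

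\bibitem{FH} Fiedler M., Hall F.J., A note on permanents and generalized complementary basic matrices, \emph{Linear Algebra Appl.} \textbf{436} (2012), 3553--3561.

\bibitem{KS} Kottos T., Smilansky U., Periodic orbit theory and spectral statistics for quantum graphs, \emph{Ann. Physics} \textbf{274} (1999), 76--124.

\bibitem{Loe} Loewy R., Principal minors and diagonal similarity of matrices, \emph{Linear Algebra Appl.} \textbf{78} (1986), 23--64.

\bibitem{Pol} Poltoratski A.G., Boundary behavior of pseudocontinuable functions, \emph{St.~Petersburg Math.~J.} \textbf{5} (1994), 389--406.

\bibitem{Pre} Pretzel O., On reorienting graphs by pushing down maximal vertices, \emph{Order} \textbf{3} (1986), 135--153.

\bibitem{Shi} Shi J.-Y., Conjugacy relation on Coxeter elements, \emph{Adv. Math.} \textbf{161} (2001), 1--19.

\bibitem{Vel} Vel\'azquez L., Spectral methods for orthogonal rational functions, \emph{J.~Funct. Anal.} \textbf{254} (2008), 954--986, arXiv:0704.3456.

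\end{thebibliography}
\end{document}
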